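# Adversarial Training on Separable Data Can Take Time Exponential in the Number of Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training fits a model to worst-case perturbations of its training data. For two classes separable with margin $\gamma$, Charles, Rajput, Wright and Papailiopoulos proved that gradient-based adversarial training with radius $\alpha<\gamma$ reaches margin $\alpha$ in polynomially many iterations. They expected this to extend to $k$ classes. We show that it does not. We construct $O(k)$ points with constant margin on which gradient descent and stochastic gradient descent, started at zero, need $e^{\Omega(k)}$ iterations. This holds for every attack and every non-increasing step-size schedule, with or without momentum. For gradient descent on $n$ points with step-size $\eta\le 1/2$, we show that the worst-case number of iterations is $n\ln(n)/(\eta(\gamma-\alpha)^{2(k-1)})$, up to a factor $2^{O(k)}$. Finally, we show that rescaling the updates by a $k\times k$ matrix brings their number down to $\tilde O(k^4/(\gamma-\alpha)^2)$.

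## 1 Introduction

Small changes to an input can change the prediction of an accurate classifier. The standard defense is *adversarial training*, which alternates between attacking the current model and taking a gradient step on the perturbed examples [1, 2]. A basic question is how many steps this takes when a robust model is known to exist.

Charles, Rajput, Wright and Papailiopoulos [3] studied this question for binary linear classifiers and $\ell_2$ attacks. They measure robustness by *margin*, the size of the smallest perturbation that fools the model on a training point. If margin $\gamma$ is achievable and the attack radius is $\alpha<\gamma$, they show that gradient descent (GD) and stochastic gradient descent (SGD) on adversarial examples reach margin $\alpha$ in time polynomial in $n$ and $1/(\gamma-\alpha)$. Their conclusion proposes a generalization to multi-class classification and describes it as "relatively straightforward".

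There are good reasons to expect this. With $k$ classes the robust loss is still convex, and the perturbed examples are still separable with margin $\gamma-\alpha$. Moreover, the Perceptron argument behind the binary proofs has a standard multi-class version [4].

**Our contributions.** We show that the polynomial guarantee fails for multi-class data, and we determine what replaces it.

First, we give a data set with $O(k)$ points and constant margin on which gradient-based adversarial training needs exponentially many iterations in $k$. The bound allows arbitrary mini-batches and attacks, momentum, and arbitrarily large step-sizes chosen with full knowledge of the data. The clean problem is easy: for constant $\alpha$, ordinary GD separates the same data in $O(k^2\ln k)$ iterations.

Second, we prove matching upper and lower bounds for GD with the step-sizes considered in [3]. The exponent of $1/(\gamma-\alpha)$ is exactly $2(k-1)$.

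Third, we show that a different update rule avoids the problem. A rescaled Perceptron finds a robust linear classifier after a number of updates that is polynomial in $k$ and $1/(\gamma-\alpha)$, and independent of the dimension and the sample size.

### 1.1 Related Work

The binary theory of [3] was developed further in [5, 6], which study the implicit bias of adversarial training and faster rates of margin maximization. Feng and Paudice [7] prove a lower bound on the binary robust loss that holds for every constant step-size. It concerns $\ell_\infty$ attacks and uses a dimension that grows polynomially with the number of iterations. Lower bounds for standard binary logistic regression appear in [8, 9], and are polynomial in the inverse margin.

Multi-class convergence guarantees [4, 10, 11] are stated in terms of a different margin, which divides score differences by the Frobenius norm of the whole weight matrix. For example, Musat and Boumal [11] show that GD with a large step-size separates the data in $O(n/\gamma_F^2)$ steps, where $\gamma_F$ is this Frobenius margin. It is known that such margins differ from the distance to the decision boundary [12]. Robustness is determined by the distance.

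The closest result to ours is due to Diakonikolas, Iakovidis and Ma [13]. They label Gaussian inputs by a decision list and show that the multi-class Perceptron needs $k^{\Omega(\log k)}$ steps to reach error $1/\mathrm{poly}(k)$, and exponentially many to reach exponentially small error. They observe that accurate decision boundaries can force the weight vectors to have geometrically spaced lengths. Both of our constructions use this idea. Their data have no margin, and their proof relies on bounded updates and Gaussian anti-concentration. Our main lower bound holds at constant margin, is deterministic, and does not bound the size of the updates. It requires a different argument, described in Section 3.

We also use several known techniques. Our analysis of GD follows [3, 14, 15], and the use of one frequent example against a few rare ones appears in [9]. Features that predict the label but can be erased by an attack come from [16]. Our algorithm adapts the rescaling methods and determinant potential of [17, 18]. Those methods rescale the whole parameter space, so their bounds depend on its dimension. We rescale only the class index.

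## 2 Overview

Let $k\ge2$, and let $S$ be a multiset of $n$ examples $(x,y)\in\mathbb R^d\times[k]$. A model is a matrix $W\in\mathbb R^{k\times d}$ with rows $w_1,\dots,w_k$, and it predicts $\arg\max_j\langle w_j,x\rangle$. Norms and inner products are Euclidean for vectors and Frobenius for matrices. For the fixed matrices $P,Q,U,Z$ used below, subscripts denote rows.

The margin of $W$ is

$$\operatorname{margin}_S(W):=\min_{(x,y)\in S}\ \min_{j\ne y}\ \frac{\langle w_y-w_j,x\rangle}{\|w_y-w_j\|},$$

where $0/0:=0$. When positive, it is the distance from the training set to the decision boundary. For $k=2$ it agrees with the definition in [3].

The cross-entropy loss and its robust versions are

$$\ell(W,x,y):=\ln\sum_{j=1}^k e^{\langle w_j-w_y,x\rangle},\qquad \ell_{\rm rob}(W,x,y):=\max_{\|\delta\|\le\alpha}\ell(W,x+\delta,y),$$

$$L_{\rm rob}(W):=\frac1n\sum_{(x,y)\in S}\ell_{\rm rob}(W,x,y).$$

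**Adversarial training.** Let $e_1,\dots,e_k$ be the standard basis of $\mathbb R^k$. An *elementary update* is a matrix

$$M=(e_y-e_j)(x+\delta)^T,\qquad (x,y)\in S,\quad j\neq y,\quad \|\delta\|\le\alpha.$$

Let $\mathcal G_\alpha$ be the set of nonnegative combinations of elementary updates with total weight at most $1$. If $\pi_j$ is the softmax probability of class $j$ at $x+\delta$, then

$$-\nabla_W\ell(W,x+\delta,y)=\sum_{j\ne y}\pi_j\,(e_y-e_j)(x+\delta)^T,\qquad \sum_{j\ne y}\pi_j=1-e^{-\ell(W,x+\delta,y)}.\tag{1}$$

Thus $\mathcal G_\alpha$ contains the negative gradient at any model, averaged over any mini-batch, under any attack of radius at most $\alpha$.

Following [3], we use the name *$\alpha$-GD* for the iteration

$$W_0=0,\qquad W_{t+1}=W_t+\eta_tG_t,$$

where $G_t$ is the average of (1) over $S$ at $W=W_t$, and each $\delta$ maximizes the loss of its example. Ties may be broken arbitrarily. Using one random example per step gives *$\alpha$-SGD*. We write $H_t:=\sum_{s<t}\eta_s$.

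**Main results.** We use the multi-class form of the setting in [3].

**Assumption 1.** Every $(x,y)\in S$ has $\|x\|\le1$, and every label occurs in $S$.

**Assumption 2.** Some $W^*$ has $\operatorname{margin}_S(W^*)\ge\gamma$.

**Assumption 3.** The attack radius satisfies $0\le\alpha<\gamma$. We write $\epsilon:=\gamma-\alpha$.

These imply $\gamma\le 1$, so every elementary update has $\|M\|^2\le8$. The next lemma relates margin to elementary updates.

**Lemma 1.** *If $\operatorname{margin}_S(W)\ge\alpha$, then $\langle M,W\rangle\ge0$ for every elementary update $M$. If $\operatorname{margin}_S(W)\le\alpha$, then $\langle M,W\rangle\le0$ for some $M$, and the corresponding example has $\ell_{\rm rob}\ge\ln2$.*

*Proof.* We have $\langle M,W\rangle=\langle w_y-w_j,x+\delta\rangle$, whose minimum over $\delta$ is $\langle w_y-w_j,x\rangle-\alpha\|w_y-w_j\|$. If this is nonpositive, then two terms of the sum defining $\ell(W,x+\delta,y)$ are at least $1$. ∎

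Our first result rules out a polynomial bound for GD, SGD and their momentum variants.

**Theorem 1 (Informal).** *Let $\gamma$ be a small constant. For every $\alpha<\gamma$, there are $O(k)$ examples with margin $\gamma$ on which gradient-based adversarial training from zero, with any non-increasing step-sizes, needs $e^{\Omega(k)}$ iterations to reach margin $\alpha$.*

For $\alpha$-GD with bounded step-sizes, we find the worst case.

**Theorem 2 (Informal).** *With step-size $\eta\le1/2$, $\alpha$-GD reaches margin $\alpha$ within $2^{O(k)}\,n\ln(n)/(\eta\,\epsilon^{2(k-1)})$ iterations. For small $\gamma$ and large $n/k$, this is tight up to the factor $2^{O(k)}$.*

A change of update rule removes the exponential dependence.

**Theorem 3 (Informal).** *Adversarial training with a rescaled Perceptron reaches margin $\alpha$ after $\tilde O(k^4/\epsilon^2)$ updates.*

We make no attempt to optimize numerical constants.

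## 3 Fundamental Limits of Gradient-based Updates

Gradient methods started at zero output nonnegative combinations of elements of $\mathcal G_\alpha$. We construct a data set on which such a combination can be robust only if the first gradient has an exponentially small share of the total weight.

**Theorem 4.** *Let $k\ge3$ and $0\le\alpha<\gamma\le10^{-5}$, and set*

$$T^*:=\frac1{3600k}\left(\frac1{1440\gamma}\right)^{k-3}.$$

*There is a set $S$ of $8k-10$ examples in $\mathbb R^{3k-1}$ that satisfies Assumptions 1 and 2 and has the following properties.*

1. *Let $G_0$ be the average of (1) at $W=0$ over any nonempty batch, with any perturbations of norm at most $\alpha$. Let $G_1,\dots,G_{t-1}\in\mathcal G_\alpha$ and $\lambda_0,\dots,\lambda_{t-1}\ge0$ be arbitrary. Then*
$$\operatorname{margin}_S\Big(\sum_{s<t}\lambda_sG_s\Big)\ge\alpha\quad\Longrightarrow\quad\sum_{s<t}\lambda_s\ge T^*\lambda_0.$$

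2. *If $\alpha>0$ and $0\le\alpha'\le\alpha/2$, then $\alpha'$-GD with step-size $1/2$ reaches margin greater than $\alpha'$ within $O(k^2\ln(k)/\alpha^2)$ iterations.*

For $\gamma=10^{-5}$ we have $T^*\ge 69^{k-3}/(3600k)$. Part 2 shows that ordinary training separates $S$ quickly. It also shows that doubling the attack radius, from $\alpha/2$ to $\alpha$, can turn a polynomial running time into an exponential one, even when both radii are well below $\gamma$.

**Corollary 1.** *Let $S$ and $G_0,G_1,\dots$ be as in Theorem 4. Let $W_{-1}=W_0=0$ and*

$$W_{t+1}=W_t+\beta_t(W_t-W_{t-1})+\eta_tG_t,\qquad 0<\eta_t\le\eta_0,\quad \beta_t\in[0,1].$$

*If $\beta_t$ is constant, then $\operatorname{margin}_S(W_t)<\alpha$ for all $1\le t<T^*$. For arbitrary $\beta_t$, the same holds for all $1\le t<\sqrt{T^*}$. Both statements also hold for every convex combination of $W_1,\dots,W_t$.*

*Proof.* Unrolling the recursion gives $W_t=\sum_{s<t}\lambda_sG_s$ with

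$$\lambda_s=\eta_s\,(1+\beta_{s+1}+\beta_{s+1}\beta_{s+2}+\dots+\beta_{s+1}\cdots\beta_{t-1}).$$

For constant $\beta_t$ we have $\lambda_s\le\lambda_0$, so $\sum_s\lambda_s\le t\lambda_0$. In general $\lambda_s\le t\eta_0\le t\lambda_0$, so $\sum_s\lambda_s\le t^2\lambda_0$. Convex combinations preserve these bounds. Now apply Theorem 4. ∎

The corollary covers $\alpha$-GD, every sample path of $\alpha$-SGD, the averaged iterates used in [3], and heavy-ball and Nesterov momentum. There is no upper limit on $\eta_0$. Theorem 4 also gives an exponential bound for step-sizes that grow polynomially in $t$. Taking $\alpha=0$ yields a result about standard training: multi-class logistic regression can misclassify a training point for $e^{\Omega(k)}$ iterations on data with constant margin, at every constant step-size.

Margin is invariant under scaling, so a bound that holds for all step-sizes cannot rest on the slow growth of $\|W_t\|$. We instead construct a *decoy* classifier $Q$, whose rows have geometrically decreasing lengths, with two properties.

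- The decoy has margin $2\gamma$ on every comparison of two classes, except between classes $k-1$ and $k$. Its rows for those two classes are exponentially close.
- Every classifier $W$ with margin $\alpha$ whose rows sum to zero satisfies $\langle Q,W\rangle\le0$.

By the first property, the first gradient step has substantial positive correlation with $Q$, and each later step can remove only an exponentially small amount of it. By the second, all of this correlation must be removed before the model is robust. The second property is enforced by a chain of examples that carries the sign of the decoy's one error from the last class up to the first. Appendix A gives the construction and the proof.

## 4 Adversarial Training for Multi-class Logistic Regression

We now study $\alpha$-GD with step-sizes $\eta_t\in(0,1/2]$. For $k=2$, the vector $w_1-w_2$ follows binary $\alpha$-GD with step-sizes $2\eta_t$, so this range includes all step-sizes analyzed in [3]. Proofs are in Appendices B and C.

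### 4.1 An Upper Bound for $\alpha$-GD

Assumption 2 constrains only the directions of the differences $w^*_i-w^*_j$. Their lengths may have arbitrarily large ratios. We can bound these ratios by giving up half of the gap $\epsilon$.

**Lemma 2.** *Under Assumptions 1–3, there is a matrix $U$ with $U_1=0$, $\operatorname{margin}_S(U)\ge\alpha+\epsilon/2$, and*

$$1\le\|U_i-U_j\|\le(32/\epsilon)^{k-2}\qquad\text{for all }i\ne j.$$

The next lemma is the part of the binary analysis that does extend directly.

**Lemma 3.** *Let Assumption 1 hold and let $\alpha\le1$. Suppose some matrix $Z$ has $\|Z\|\le R$ and $\langle Z,M\rangle\ge1$ for every elementary update $M$. If the iterates of $\alpha$-GD with $\eta_s\in(0,1/2]$ satisfy $\operatorname{margin}_S(W_s)\le\alpha$ for all $s<t$, then $H_t\le32R^2n\ln n$.*

The matrix $Z=(2/\epsilon)U$ satisfies this hypothesis with $R^2=k(32/\epsilon)^{2(k-1)}/256$. This proves the following.

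**Theorem 5.** *Under Assumptions 1–3, run $\alpha$-GD with step-sizes in $(0,1/2]$. Some iterate $W_s$ with $s<t$ has margin greater than $\alpha$ whenever*

$$H_t>k\,n\ln(n)\left(\frac{32}{\gamma-\alpha}\right)^{2(k-1)}.$$

### 4.2 A Matching Lower Bound

The exponent of $\gamma-\alpha$, the factor $n\ln n$, and the dependence on the step-sizes in Theorem 5 are all necessary.

**Theorem 6.** *Let $k\ge2$, $n\ge10^5k$ and $0\le\alpha<\gamma\le10^{-5}$. There is a multiset $S$ of $n$ examples in $\mathbb R^k$, satisfying Assumptions 1 and 2, with the following property. For all step-sizes in $(0,1/2]$ and all $t\ge1$, if the iterate $W_t$ of $\alpha$-GD has margin at least $\alpha$, then*

$$H_t\ge\frac{n\ln n}{384k^3}\left(\frac1{64(\gamma-\alpha)}\right)^{2(k-1)}.$$

Here $\gamma$ may stay fixed while $\alpha$ approaches it. The number of iterations then grows like $(\gamma-\alpha)^{-2}$ for two classes, $(\gamma-\alpha)^{-4}$ for three, and $(\gamma-\alpha)^{-18}$ for ten.

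For $k=2$, Corollary 1 of [3] gives a bound of order $(n/(\eta\epsilon^2))^q$ for each $q>1$. Theorem 6 shows that this is nearly optimal, and that it fails for $q=1$.

## 5 Adversarial Training with a Rescaled Perceptron

In both lower bounds, different pairs of classes must be separated at very different scales. Algorithm 1 learns these scales. It runs a multi-class version of the $\alpha$-Perceptron of [3] in phases, and after each phase it shrinks the steps along the class differences that were updated most often.

> **Algorithm 1: Rescaled $\alpha$-Perceptron**
>
> **Input:** training set $S$, radius $\alpha$, gap $\epsilon$.
>
> Set $A\leftarrow I_k$ and $N\leftarrow\lceil256k^2/\epsilon^2\rceil$. Repeat the following phase.
>
> 1. Set $W\leftarrow0$.
> 2. For $s=1,\dots,N$:
>    - If $\operatorname{margin}_S(W)>\alpha$, return $W$.
>    - Take any $(x,y)\in S$, $j\ne y$ and $\|\delta\|\le\alpha$ with $\langle w_y-w_j,x+\delta\rangle\le0$.
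>    - Let $b_s$ be the positive multiple of $e_y-e_j$ with $b_s^TA^{-1}b_s=1$.
>    - Set $W\leftarrow W+A^{-1}b_s(x+\delta)^T$.
> 3. Set $A\leftarrow A+\frac1N\sum_{s=1}^Nb_sb_s^T$.

**Theorem 7.** *Under Assumptions 1–3, Algorithm 1 returns a model with margin greater than $\alpha$ after at most $5k^2N\ln(32/\epsilon)=O(k^4\epsilon^{-2}\ln(32/\epsilon))$ updates.*

*Proof.* Take $U$ from Lemma 2, and write $\langle X,Y\rangle_A=\operatorname{tr}(X^TAY)$. Consider a completed phase. Each update $\Delta=A^{-1}b_s(x+\delta)^T$ satisfies

$$\langle W,\Delta\rangle_A\le0,\qquad\|\Delta\|_A^2\le4,\qquad\langle U,\Delta\rangle_A\ge\frac\epsilon2\|U^Tb_s\|.$$

Hence $\|W\|_A\le2\sqrt N$ at the end of the phase. By Cauchy–Schwarz,

$$\frac1N\sum_s\|U^Tb_s\|\le\frac{2\langle U,W\rangle_A}{\epsilon N}\le\frac{4\|U\|_A}{\epsilon\sqrt N}\le\frac{\|U\|_A}{4k}.$$

Let $A'$ be the matrix after step 3. Since $\|U^Tb_s\|\le\|A^{1/2}U\|\,\|A^{-1/2}b_s\|=\|U\|_A$, we get

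$$\|U\|_{A'}^2=\|U\|_A^2+\frac1N\sum_s\|U^Tb_s\|^2\le\Big(1+\frac1{4k}\Big)\|U\|_A^2.$$

The matrix $A^{-1/2}(A'-A)A^{-1/2}$ is positive semidefinite with trace $1$, so $\det A'\ge2\det A$. After $p$ completed phases, we therefore have

$$\|U\|_A^2\le e^{p/(4k)}\,k\,(32/\epsilon)^{2(k-2)},\qquad \operatorname{tr}A\ge k(\det A)^{1/k}\ge k\,2^{p/k}.$$

At all times $A=I+\sum_{i<j}c_{ij}(e_i-e_j)(e_i-e_j)^T$ for some $c_{ij}\ge0$. Since $U_1=0$ and $\|U_i-U_j\|\ge1$,

$$\|U\|_A^2\ge k-1+\sum_{i<j}c_{ij}\ge\tfrac12\operatorname{tr}A.$$

Combining these bounds gives $(p/k)(\ln2-\tfrac14)\le2(k-1)\ln(32/\epsilon)$, so $p\le5k(k-1)\ln(32/\epsilon)$. The algorithm makes at most $(p+1)N$ updates in total. ∎

## 6 Conclusion

The polynomial convergence of gradient-based adversarial training on separable data depends on the number of classes being bounded. For $\alpha$-GD, each additional class multiplies the worst-case time by a factor of order $(\gamma-\alpha)^{-2}$. Large constant step-sizes, momentum and mini-batching do not remove the exponential dependence on $k$, while a $k\times k$ rescaling does.

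Two questions remain. First, Theorem 4 does not give an iteration bound for exponentially growing step-sizes, weight decay, nonzero initialization, or preconditioned methods such as Adam. It would be useful to know which of these share the guarantee of Algorithm 1. Second, the exponent $2(k-1)$ is established only for $\alpha$-GD with bounded step-sizes, and we do not know the best exponent for the wider family in Corollary 1.

## Appendix A. Proof of Theorem 4

### A.1 The Data Set

Let $m=k-1\ge2$ and $\tau=360\gamma\le0.0036$. Let $f_0,\dots,f_m,\ g_1,\dots,g_m,\ h_1,\dots,h_k$ be an orthonormal basis of $\mathbb R^{3k-1}$. For $i\in[m]$, put

$$p_i=f_0+f_i+2g_i,\qquad q_i=f_0+f_i-2g_i.$$

These vectors have squared norm $6$, and $\langle p_i,q_i\rangle=-2$. Any two of them with different indices have inner product $1$. The robust classifier $P$ and the decoy $Q$ have rows

$$P_i=\tau^{i-1}p_i,\qquad Q_i=(4\tau)^{i-1}q_i\qquad(i\in[m]),\qquad P_k=Q_k=0.$$

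To treat both at once, let $(Z,o_i,\kappa)$ stand for either $(P,p_i,\tau)$ or $(Q,q_i,4\tau)$. Since $\kappa\le0.0144$, the triangle inequality gives

$$2\kappa^{i-1}\le\|Z_i-Z_j\|\le3\kappa^{i-1}\qquad(i<j).\tag{2}$$

Next we define points that lie on the decision boundaries of both classifiers:

$$\xi_{ik}=f_i-f_0\quad(i\le m),\qquad \xi_{i,i+1}=f_i+2f_{i+1}-f_0+\tau\big(\tfrac52f_i-\tfrac34g_i\big)\quad(i<m).$$

Direct computation gives

$$\langle o_i,\xi_{ik}\rangle=0,\quad\langle o_i,\xi_{i,i+1}\rangle=\kappa,\quad\langle o_{i+1},\xi_{i,i+1}\rangle=1,\quad\langle o_l,\xi_{ij}\rangle=-1\ \ (l\notin\{i,j\}).\tag{3}$$

In particular $\langle Z_i-Z_j,\xi_{ij}\rangle=0$. Also $\|\xi_{ij}\|\le5/2$.

A *probe* is a triple $(i,j,z)$ such that $\xi_{ij}$ is defined and $\|z\|\le4$. It contributes two examples, both of norm at most $0.9+\alpha\le1$:

$$\Big(\frac{20\xi_{ij}+z}{60}+\alpha h_i,\ i\Big)\qquad\text{and}\qquad\Big(\frac{20\xi_{ij}-z}{60}+\alpha h_j,\ j\Big).$$

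Its *slack* under $Z$ is $\sigma=\kappa^{-(i-1)}\langle Z_i-Z_j,z\rangle$.

To specify the probes, define

$$\phi_1=2g_1-3f_1,\qquad\phi_{i+1}=2g_{i+1}-3f_{i+1}+\tau(6g_i-10f_i)\quad(i<m).$$

Then $\|\phi_i\|\le3.7$, and

$$\langle p_i,\phi_i\rangle=1,\qquad\langle q_i,\phi_i\rangle=-7,\qquad\langle p_i,\phi_{i+1}\rangle=2\tau,\qquad\langle q_i,\phi_{i+1}\rangle=-22\tau.$$

For $i\in[m]$, also define

$$\psi_i=\frac{\sum_{l\in[m]\setminus\{i\}}Q_l}{\sum_{l\in[m]\setminus\{i\}}(4\tau)^{l-1}},$$

which is a convex combination of the $q_l$ with $l\ne i$. The set $S$ consists of the examples contributed by the following probes. Their slacks follow from the inner products above.

| Type | Probe | Range | Slack under $P$ | Slack under $Q$ |
|---|---|---|---|---|
| I | $(i,\ i+1,\ \phi_{i+1})$ | $1\le i<m$ | $2\tau-\tau=\tau$ | $-22\tau+28\tau=6\tau$ |
| II | $(i,\ k,\ 3\tau\phi_i-\phi_{i+1})$ | $1\le i<m$ | $3\tau-2\tau=\tau$ | $-21\tau+22\tau=\tau$ |
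| III | $(i,\ k,\ -q_i-\phi_i)$ | $1\le i\le m$ | $2-1=1$ | $-6+7=1$ |
| IV | $(i,\ k,\ \psi_i)$ | $1\le i\le m$ | $1$ | $1$ |
| V | $(m,\ k,\ \phi_m)$ | | $1$ | $-7$ |

Every $z$ in the table has norm at most $4$. For type III, this is because $-q_i-\phi_i$ is within $12\tau$ of $2f_i-f_0$. There are $4m-1$ probes, so $|S|=8k-10$. Every label occurs, so Assumption 1 holds.

### A.2 Properties of the Decoy

**Lemma 4.** *We have $\operatorname{margin}_S(P)\ge2\gamma$. Moreover, $\langle Q_y-Q_l,x\rangle\ge2\gamma\|Q_y-Q_l\|$ for all $(x,y)\in S$ and $l\ne y$ with $\{y,l\}\ne\{m,k\}$.*

*Proof.* Let $(x,y)$ come from a probe $(i,j,z)$ with slack $\sigma$, and set $s_l=60\langle Z_l,x\rangle$. The rows of $Z$ are orthogonal to $h_1,\dots,h_k$, so $s_l=\langle Z_l,20\xi_{ij}\pm z\rangle$. Since $\tau/180=2\gamma$, by (2) it suffices to show

$$s_y-s_l\ge\tau\kappa^{\min(y,l)-1}.\tag{4}$$

We have $|\langle o_l,z\rangle|\le4\sqrt6<10$. Together with (3), this gives three facts:

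- $s_k=0$, and $s_l\le-10\kappa^{l-1}$ for $l\notin\{i,j,k\}$.
- If $j<k$, then $s_j\ge10\kappa^{j-1}$. Hence $s_j\ge0$ in all cases.
- If $\{y,l\}=\{i,j\}$, then $s_y-s_l=\sigma\kappa^{i-1}$.

Suppose $\sigma\ge\tau$. The third fact gives (4) when $\{y,l\}=\{i,j\}$. The second and third facts give $s_y\ge\tau\kappa^{y-1}$ if $y<k$, while $s_y=0$ if $y=k$. Now let $l\notin\{i,j\}$. If $y<l$, then (4) follows from $s_y\ge\tau\kappa^{y-1}$ and $s_l\le0$. If $l<y$, it follows from $s_y\ge0$ and $s_l\le-10\kappa^{l-1}$.

The only remaining case is the type V probe under $Q$. Here $y\in\{m,k\}$ and $s_y\ge-7\kappa^{m-1}$. For $l<m$ we get $s_y-s_l\ge10\kappa^{l-1}-7\kappa^{m-1}\ge3\kappa^{l-1}$, which implies (4). ∎

In particular, Assumption 2 holds.

**Lemma 5.** *If $\operatorname{margin}_S(W)\ge\alpha$ and the rows of $W$ sum to zero, then $\langle Q,W\rangle\le0$.*

*Proof.* Apply Lemma 1 to the two examples of a probe $(i,j,z)$, with $\delta=-\alpha h_i$ and $\delta=-\alpha h_j$ respectively. This gives

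$$\langle w_i-w_j,20\xi_{ij}+z\rangle\ge0,\qquad\langle w_j-w_i,20\xi_{ij}-z\rangle\ge0.$$

Adding these shows that $\langle w_i-w_j,z\rangle\ge0$ for every probe.

Let $v_i=w_i-w_k$ and $r_i=\langle v_i,\phi_i\rangle$. Adding the inequalities for types I and II, we obtain for $i<m$

$$0\le\langle v_i-v_{i+1},\phi_{i+1}\rangle+\langle v_i,3\tau\phi_i-\phi_{i+1}\rangle=3\tau r_i-r_{i+1}.$$

Type V gives $r_m\ge0$. By downward induction, $r_i\ge0$ for all $i\in[m]$. Type III now gives $\langle v_i,q_i\rangle\le-r_i\le0$, and type IV gives $\langle v_i,\sum_{l\ne i}Q_l\rangle\ge0$.

Since the rows of $W$ sum to zero, $w_i=v_i-\frac1k\sum_{l=1}^mv_l$. Therefore

$$\langle Q,W\rangle=\sum_{i=1}^m\Big[\Big(1-\frac1k\Big)\langle Q_i,v_i\rangle-\frac1k\Big\langle\sum_{l\ne i}Q_l,v_i\Big\rangle\Big]\le0.\qquad∎$$

### A.3 Completing the Proof

*Part 1.* Let $M=(e_y-e_j)(x+\delta)^T$ be an elementary update. If $\{y,j\}\ne\{m,k\}$, then Lemma 4 gives

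$$\langle Q,M\rangle\ge(2\gamma-\alpha)\|Q_y-Q_j\|\ge\gamma\|Q_y-Q_j\|\ge0.$$

Since $m\ge2$, this applies whenever $1\in\{y,j\}$, and in that case (2) gives $\langle Q,M\rangle\ge2\gamma$. If instead $\{y,j\}=\{m,k\}$, then

$$\langle Q,M\rangle\ge-2\|Q_m\|\ge-5(4\tau)^{k-2}.$$

At $W=0$ every softmax probability is $1/k$. By (1), $G_0$ places weight at least $1/k$ on elementary updates with $1\in\{y,j\}$.

Suppose $W=\sum_s\lambda_sG_s$ has margin at least $\alpha$. Its rows sum to zero, because this is true of each elementary update. By Lemma 5,

$$0\ge\langle Q,W\rangle\ge\frac{2\gamma}k\lambda_0-5(4\tau)^{k-2}\sum_{s<t}\lambda_s.$$

Substituting $4\tau=1440\gamma$ gives $\sum_s\lambda_s\ge T^*\lambda_0$.

*Part 2.* Consider the matrix with rows $4h_1/\alpha,\dots,4h_k/\alpha$. Its squared norm is $16k/\alpha^2$. Its inner product with any elementary update of radius $\alpha'\le\alpha/2$ is at least $4-2\sqrt2\ge1$. The claim follows from Lemma 3, applied with radius $\alpha'$ and $n\le8k$. ∎

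## Appendix B. Proof of Lemma 2

The *direction* of a nonzero vector $v$ is $v/\|v\|$. The *spread* of a finite set of points is its diameter divided by its smallest pairwise distance.

**Lemma 6.** *Let $0<\theta\le1/16$, and let $a_1,\dots,a_k\in\mathbb R^d$ be distinct, with $k\ge2$. There are distinct points $u_1,\dots,u_k$ with spread at most $(2/\theta)^{k-2}$ such that, for all $i\ne j$, the directions of $u_i-u_j$ and $a_i-a_j$ are within distance $8\theta$.*

*Proof.* We use induction on $k$. The case $k=2$ is trivial.

Order the points by farthest-first traversal [19]. That is, let $c_1,c_2$ realize the diameter, and let each later $c_l$ be a point farthest from $\{c_1,\dots,c_{l-1}\}$. Let $d_l$ be the distance from $c_l$ to $\{c_1,\dots,c_{l-1}\}$, and set $d_{k+1}=0$. Then $d_2\ge\dots\ge d_k>0$.

Let $r\ge2$ be the first index with $d_{r+1}\le\theta d_r$, and rescale so that $d_r=1$. The diameter is then $d_2\le\theta^{-(r-2)}$. The centers $c_1,\dots,c_r$ are at distance at least $1$ from each other, and every point lies within $\theta$ of exactly one center.

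If $r=k$, the original points satisfy the lemma. Otherwise, group the points by center. Each group has at most $k-r+1<k$ points. Apply the inductive hypothesis to each group with at least two points, scale the result to diameter $\theta$, and translate it so that one of its points is at the center. Leave the other groups in place.

Directions within a group satisfy the claim by induction. For two points with different centers $c,c'$, both the old and the new difference lie within $2\theta$ of $c-c'$, and $\|c-c'\|\ge1$. The inequality

$$\Big\|\frac v{\|v\|}-\frac{v'}{\|v'\|}\Big\|\le\frac{2\|v-v'\|}{\|v\|}$$

shows that both directions are within $4\theta$ of the direction of $c-c'$. Hence they are within $8\theta$ of each other.

The new diameter is at most $\theta^{-(r-2)}+2\theta\le2\theta^{-(r-2)}$. Distances within groups are at least $\theta(\theta/2)^{k-r-1}$, and distances between groups are at least $1-2\theta\ge\theta$. The spread is therefore at most

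$$2\theta^{-(r-1)}(2/\theta)^{k-r-1}\le(2/\theta)^{k-2}.\qquad∎$$

*Proof of Lemma 2.* The rows of $W^*$ are distinct, since its margin is positive and every label occurs. Apply Lemma 6 to them with $\theta=\epsilon/16$. Translate and scale the resulting rows so that $U_1=0$ and the smallest distance is $1$. Each direction has moved by at most $\epsilon/2$, and $\|x\|\le1$, so the margin is at least $\gamma-\epsilon/2=\alpha+\epsilon/2$. ∎

## Appendix C. Proof of Results in Section 4

### C.1 Proof of Lemma 3

We first bound the norm of the iterates by a comparison argument, as in [3, 15]. We will also use this bound to prove Theorem 6.

**Lemma 7.** *The iterates of $\alpha$-GD with $\eta_s\in(0,1/2]$ satisfy, for every matrix $Y$,*

$$\|W_t\|\le2\|Y\|+\sqrt{2H_tL_{\rm rob}(Y)}.$$

*Proof.* Fix the maximizing perturbations at $W_s$. The average loss on these perturbed examples is convex in $W$, is at most $L_{\rm rob}$ everywhere, equals $L_{\rm rob}$ at $W_s$, and has gradient $-G_s$ there. Hence

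$$\langle G_s,W_s-Y\rangle\le L_{\rm rob}(Y)-L_{\rm rob}(W_s).$$

For $a\ge0$ we have $(1-e^{-a})^2\le a/2$, since the left side vanishes at $0$ and has derivative at most $1/2$. By (1) and Jensen's inequality,

$$\|G_s\|^2\le\frac8n\sum_{(x,y)\in S}\big(1-e^{-\ell_{\rm rob}(W_s,x,y)}\big)^2\le4L_{\rm rob}(W_s).$$

Therefore

$$\|W_{s+1}-Y\|^2\le\|W_s-Y\|^2+2\eta_sL_{\rm rob}(Y)+(4\eta_s^2-2\eta_s)L_{\rm rob}(W_s).$$

The last term is nonpositive. Summing gives $\|W_t-Y\|^2\le\|Y\|^2+2H_tL_{\rm rob}(Y)$, and the triangle inequality finishes the proof. ∎

*Proof of Lemma 3.* By Lemma 1, for each $s<t$ some example has robust loss at least $\ln2$ at $W_s$. By (1), $G_s$ then has total weight at least $1/(2n)$. Hence $\langle Z,W_t\rangle\ge H_t/(2n)$.

The matrix $Y=\ln(nk)Z$ has $L_{\rm rob}(Y)\le(k-1)/(nk)\le1/n$. With $h=H_t/n$, Lemma 7 gives

$$\frac h2\le R\|W_t\|\le2R^2\ln(nk)+R\sqrt{2h}\le2R^2\ln(nk)+2R^2+\frac h4.$$

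Thus $h\le8R^2(\ln(nk)+1)\le32R^2\ln n$, where the last step uses $2\le k\le n$. ∎

### C.2 Proof of Theorem 6

We construct a linear functional $D(W)$ that is exponentially small relative to $\|W\|$ for every robust $W$. One frequent example keeps $D(W_t)$ large, while Lemma 7 limits the growth of $\|W_t\|$.

Let $m=k-1$ and $\gamma'=\alpha+2\epsilon\le2\cdot10^{-5}$. Let $f_0,\dots,f_m$ be an orthonormal basis of $\mathbb R^k$, and define

$$u_i=\frac{f_0+f_i}{\sqrt2},\quad\xi_i=\frac{f_i-f_0}{2\sqrt2},\quad a_i=\xi_i+2\epsilon u_i\quad(i\le m),\qquad\zeta_i=\frac{f_{i+1}}{\sqrt2}\quad(i<m).$$

The data set contains $4k-7$ *light* examples:

$$(a_i+\alpha u_i\pm\zeta_i,\ i)\quad\text{and}\quad\big(a_i+\zeta_i-\tfrac18u_{i+1},\ i+1\big)\qquad(1\le i<m),$$

$$(\xi_i-\gamma'u_i,\ k)\qquad(1\le i\le m).$$

All remaining examples are copies of the *heavy* example $(a_m+\alpha u_m,\ m)$. Set

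$$\mu=\frac{4k-7}n\le4\cdot10^{-5},\qquad\Lambda=\ln\frac1\mu\ge10,\qquad\rho=(64\epsilon)^{k-1}\le10^{-3(k-1)},$$

and define $D(W)=\langle w_m-w_k,a_m\rangle$.

**Lemma 8.** *This data set satisfies Assumptions 1 and 2.*

*Proof.* Every label occurs. The vectors $\xi_i,u_i,\zeta_i$ are orthogonal, with squared norms $1/4$, $1$ and $1/2$. So every example has norm at most $\sqrt{3/4+\gamma'^2}+1/8<1$.

For $l\ne i$ we have $\langle u_l,\xi_i\rangle=-1/4$ and $\langle u_l,u_i\rangle=1/2$. Also $\langle u_l,\zeta_i\rangle$ equals $1/2$ if $l=i+1$, and $0$ otherwise. We claim that every example $(x,y)$ satisfies

$$\langle u_l,x\rangle\le-\gamma'\ \text{ for }l<y,\qquad\langle u_y,x\rangle\ge\gamma'\ \text{ if }y<k.\tag{5}$$

There are three cases.

- For $a_i+\alpha u_i\pm\zeta_i$ and the heavy example, the inner product is $\gamma'$ with $u_y$, and $-\frac14+\frac{\gamma'}2$ with each earlier $u_l$.
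- For $a_i+\zeta_i-\frac18u_{i+1}$, it is $\frac18+\epsilon$ with $u_{i+1}$, $2\epsilon-\frac1{16}$ with $u_i$, and $\epsilon-\frac5{16}$ with each earlier $u_l$.
- For $\xi_i-\gamma'u_i$, it is $-\gamma'$ with $u_i$, and $-\frac14-\frac{\gamma'}2$ with every other $u_l$.

This proves (5). Now let $w^*_i=(\epsilon/2)^{i-1}u_i$ for $i\le m$, and $w^*_k=0$. For $i<j$, the difference $w_i^*-w_j^*$ is a positive multiple of a vector within $\epsilon/2$ of $u_i$. By (5),

$$\operatorname{margin}_S(W^*)\ge\frac{\gamma'-\epsilon/2}{1+\epsilon/2}=\frac{\gamma+\epsilon/2}{1+\epsilon/2}\ge\gamma.\qquad∎$$

**Lemma 9.** *If $\operatorname{margin}_S(W)\ge\alpha$, then $D(W)\le\rho\|W\|$.*

*Proof.* Let $v_i=w_i-w_k$ and $r_i=\langle v_i,u_i\rangle$. Perturbing the example $(\xi_i-\gamma'u_i,k)$ by $\alpha u_i$ gives the point $a_i-4\epsilon u_i$. By Lemma 1,

$$\langle v_i,a_i\rangle\le4\epsilon r_i\qquad(i\le m).\tag{6}$$

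For $i<m$, apply Lemma 1 to $(a_i+\alpha u_i\pm\zeta_i,\ i)$ with $\delta=-\alpha u_i$, and to $(a_i+\zeta_i-\frac18u_{i+1},\ i+1)$ with $\delta=0$. We obtain

$$\langle v_{i+1},a_i+\zeta_i\rangle\ge\frac{r_{i+1}}8,\qquad\langle v_i-v_{i+1},a_i+\zeta_i\rangle\ge0,\qquad\langle v_i,a_i-\zeta_i\rangle\ge0.$$

Using these in order, followed by (6),

$$\frac{r_{i+1}}8\le\langle v_{i+1},a_i+\zeta_i\rangle\le\langle v_i,a_i+\zeta_i\rangle\le2\langle v_i,a_i\rangle\le8\epsilon r_i.$$

So $r_{i+1}\le64\epsilon r_i$. Since $r_1\le\sqrt2\|W\|$, (6) gives

$$D(W)\le4\epsilon r_m\le4\sqrt2\,\epsilon\,(64\epsilon)^{m-1}\|W\|\le\rho\|W\|.\qquad∎$$

**Lemma 10.** *For all $t\ge0$, $D(W_t)\ge\min\{\ln(1+H_t/40),\ \Lambda/3\}$.*

*Proof.* Write $D_t=D(W_t)$. We use induction on $t$, starting from $D_0=0$. Assume the claim holds at $t$, so that $D_t\ge0$.

Since $\|a_m\|\le0.51$, every elementary update has $|D(M)|\le2(1+\alpha)\|a_m\|\le2$. For an elementary update from the heavy example, $D(M)$ is either one or two times

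$$\langle a_m+\alpha u_m+\delta,a_m\rangle\ge\tfrac14-\alpha\ge\tfrac15.$$

The perturbation $\delta=-\alpha u_m$ shows that the heavy example has robust loss at least $\ln(1+e^{-D_t})$. By (1), its negative gradient has total weight at least $1/(1+e^{D_t})\ge e^{-D_t}/2$. At least half of the examples are heavy, so

$$D_{t+1}\ge D_t+\eta_t\Big(\frac{e^{-D_t}}{20}-2\mu\Big).$$

If $D_t>\Lambda/2$, then $D_{t+1}\ge\Lambda/2-\mu\ge\Lambda/3$. If $D_t\le\Lambda/2$, then $e^{-D_t}\ge\sqrt\mu\ge80\mu$. In that case $D_{t+1}\ge D_t+\eta_te^{-D_t}/40$, and hence $e^{D_{t+1}}\ge e^{D_t}+\eta_t/40$. In both cases the claim holds at $t+1$. ∎

*Proof of Theorem 6.* For $s>0$, let $Y$ have $m$-th row $5s\xi_m$ and all other rows zero. Then $\|Y\|=5s/2$. On any perturbation of the heavy example, class $m$ has score at least $5s(\frac14-\frac\alpha2)\ge s$, so its robust loss is at most $ke^{-s}$. Each light example has robust loss at most $\ln k+5s\le k+5s$. Writing $H=H_t$, Lemma 7 gives

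$$\|W_t\|\le5s+\sqrt{2H\big(ke^{-s}+\mu(k+5s)\big)}.\tag{7}$$

Suppose $t\ge1$ and $\operatorname{margin}_S(W_t)\ge\alpha$. We first show that $H>1/\mu$.

Assume otherwise, and take $s=\ln(1+H)$, so that $0<s\le\Lambda+1$. Lemma 10 and concavity of the logarithm give $D(W_t)\ge s/40$. If $H\le2$, then $\|W_t\|\le\sqrt8\,H\le6s$. If $H>2$, then $s\ge1$, and (7) gives

$$\|W_t\|\le5s+\sqrt{4k+10s}\le6ks.$$

In either case Lemma 9 implies $s/40\le6ks\rho$, that is, $\rho\ge1/(240k)$. This contradicts $\rho\le10^{-3(k-1)}$.

So $H>1/\mu$. Then $\ln(1+H/40)\ge\Lambda-\ln40\ge\Lambda/3$, and Lemma 10 gives $D(W_t)\ge\Lambda/3$. Apply Lemma 9 and (7) with $s=\Lambda$, using $2k+5\Lambda\le3k\Lambda$:

$$\frac\Lambda{3\rho}\le\|W_t\|\le5\Lambda+\sqrt{6k\Lambda\mu H}.$$

Since $5\le1/(12\rho)$, the square root is at least $\Lambda/(4\rho)$. Therefore

$$H\ge\frac{\Lambda}{96k\mu\rho^2}.$$

Finally, $1/\mu\ge n/(4k)$ and $\ln n\le\Lambda+\ln(4k)\le k\Lambda$. Substituting these bounds gives

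$$H\ge\frac{n\ln n}{384k^3\rho^2}=\frac{n\ln n}{384k^3}\,(64\epsilon)^{-2(k-1)}.\qquad∎$$
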